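# Supermodular Width Costs More than Supermodular Degree in Learning from Few Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2019) showed that monotone 1-Lipschitz set functions with minimum value 1 and supermodular width $d$ can be PMAC-learned under product distributions, within factor $O((d+1)^2\log(1/\varepsilon))$, from $O(n^2\log(1/\delta))$ samples. We show how far this can be improved. For $d\ge2$, every learner with $o(n^3)$ samples has factor $\Omega(d^{2/3}\log(1/\varepsilon))$, and no polynomial sample size gives a factor below $(d+5)/6$ for all small $\varepsilon$. For the subclass of supermodular degree $d$, the optimal factor among learners whose sample size does not depend on $n$ is $\Theta(\sqrt{d+1}\log(1/\varepsilon))$. For such learners, the two measures of complementarity are therefore polynomially separated.

## Introduction

A seller who observes a buyer's values for random bundles would like to predict the value of the next bundle. Suppose that items enter a bundle independently and that no item matters too much. For submodular valuations, Balcan and Harvey (2011) showed that the value is then so concentrated that a single number predicts it within factor $O(\log(1/\varepsilon))$, apart from bundles of value zero and an $\varepsilon$ fraction of exceptions.

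Zhang (2019) extended this to valuations in which items may complement each other, at the price of a factor $(d+1)^2$. Here $d$ can be the *supermodular degree* (Feige and Izsak 2013), which bounds the total number of complements of an item. It can also be the more permissive *supermodular width* (Chen, Teng, and Zhang 2019), which bounds only the number of complements needed at one time. Zhang's guarantee is the same for both, as are the maximization guarantees of Chen, Teng, and Zhang.

The lower bound in (Zhang 2019) concerns the number of samples needed to recognize zeros. It does not apply to positive functions, and it leaves the following question open:

*How large must the approximation factor be, and does the answer depend on how complementarity is measured?*

**Theorem 1** (Main Theorem (Informal)). *Consider monotone 1-Lipschitz functions with minimum value 1, under product distributions, with $\varepsilon\le1/16$.*

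1. *For width $d\ge2$, learners with $o(n^3)$ samples have factor $\Omega(d^{2/3}\log(1/\varepsilon))$.*
2. *For width $d\ge2$, no learner with polynomially many samples attains a fixed factor below $(d+5)/6$ for all small $\varepsilon$.*
3. *For degree $d\ge0$, the optimal factor among learners whose sample size is independent of $n$ is $\Theta(\sqrt{d+1}\log(1/\varepsilon))$.*

We write $S+v$ and $S-v$ for adding and deleting an element, $f(T|S)=f(S\cup T)-f(S)$ for marginals, and $x_+=\max\{x,0\}$. All set functions below are monotone and 1-Lipschitz, that is, $0\le f(v|S)\le1$.

### PMAC-Learning

**Definition 1** (Balcan and Harvey 2011). A hypothesis $g$ is *$(\alpha,\varepsilon)$-accurate* for a target $f$ and a distribution $\mu$ on $2^{[n]}$ if
$$\Pr_{S\sim\mu}[g(S)\le f(S)\le\alpha g(S)]\ge1-\varepsilon .$$
A learner receives $\ell$ independent samples $(S_i,f(S_i))$ with $S_i\sim\mu$. It *PMAC-learns* a class within factor $\alpha$ if, for every target in the class, its output is $(\alpha,\varepsilon)$-accurate with probability at least $1-\delta$.

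In this paper $\mu$ ranges over product distributions. We say that a class *defeats* a learner at $(\alpha,\varepsilon)$ if, for each large $n$, there are a target in the class and a product distribution for which the output is $(\alpha,\varepsilon)$-accurate with probability only $o(1)$. All parameters other than $n$ and $\ell=\ell(n)$ stay fixed in this limit. In our lower bounds the learner may know $\mu$, use unlimited time, and output any function.

### Classes of Set Functions

**Definition 2** (Feige and Izsak 2013). Let $\Gamma(u)$ be the set of $v\ne u$ such that $f(u|S+v)>f(u|S)$ for some $S$ avoiding $u$ and $v$. The *supermodular degree* of $f$ is $\max_u|\Gamma(u)|$.

The defining inequality is symmetric in $u$ and $v$, so $v\in\Gamma(u)$ if and only if $u\in\Gamma(v)$.

**Definition 3** (Chen, Teng, and Zhang 2019). The *supermodular width* of $f$ is the largest size of a set $T$ for which some $v$ and $S$ satisfy $f(v|S\cup T)>f(v|S\cup T')$ for every $T'\subsetneq T$.

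Width never exceeds degree (Chen, Teng, and Zhang 2019). As in (Zhang 2019), $\mathcal F_d^+$ denotes the monotone 1-Lipschitz functions with minimum value $f(\emptyset)=1$ and width at most $d$. We write $\mathcal G_d^+$ for the subclass with degree at most $d$.

Our constructions control width through one criterion. Call $\varphi$ a *unit function* if $\varphi(\emptyset)=0$ and all marginals of single elements lie in $\{0,1\}$. Say that $v$ is *pivotal* at $U$ if $\varphi(v|U)=1$. Say that $\varphi$ has *reach* $w$ if, whenever $v$ is pivotal at $U$ and $S\subseteq U$, it is also pivotal at some $A$ with
$$S\subseteq A\subseteq U,\qquad|A\setminus S|\le w.$$
This is the unit case of the "scopic submodularity" of Chen, Teng, and Zhang.

**Proposition 1.** *If $\varphi$ is a unit function with reach $w$, then $1+\varphi\in\mathcal F_w^+$.*

*Proof.* Suppose $v,S,T$ are as in Definition 3 and $|T|>w$. Then $v$ is pivotal at $U=S\cup T$. The corresponding set $T'=A\setminus S$ is a proper subset of $T$ that gives the same marginal, a contradiction. □

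### Our Results and Techniques

**A poorly concentrated function.** The function $(|S|-N/2)_+$ on $N$ elements is often zero and often of order $\sqrt N$ (see Vondrák 2010). Its width is linear in $N$, so it gives a spread of only $\sqrt d$. Adding a step at every $d$-th cardinality reduces the width to $d$, but raises the low values to about $N/d$.

We switch these steps off on typical small sets with a random *gate* whose value is always certified by $O(d)$ elements. The gate can rise by about $d/\sqrt N$ over one standard deviation of $|S|$. Balancing $N/d$ against $d/\sqrt N$ gives $N\approx d^{4/3}$ and a spread of $d^{2/3}$.

**Hiding it from the learner.** We replace each input of this function by a random DNF with terms of size $h$. For $1\le h\le d+1$, learners with $o(n^h)$ samples then lose a factor $\Omega(((d+1)/h)^{2/3}\log(1/\varepsilon))$ (Theorem 2). Taking $h=3$ shows that, for $d\ge2$, the dependence on $\varepsilon$ in Zhang's theorem for positive functions is optimal at its sample size.

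**Larger sample sizes.** Up to scaling and an additive error $O(|S|/d+1)$, every monotone 1-Lipschitz function is a function of width $d\ge2$. Applying this to the clique number of a random hypergraph gives a lower bound linear in $d$ against every polynomial sample size, once $\varepsilon$ is small enough (Theorem 3).

**Bounded degree.** We prove a concentration inequality whose exponential tail has scale $\sqrt{d+1}$. It yields the upper bound in the third part of Theorem 1 (Theorem 4), which Theorem 5 matches. Our first construction shows that the inequality is false for bounded width.

### Additional Related Work

Zhang remarks that 1-Lipschitz functions of width $d$ are $(d+1,0)$-self-bounding. The tail bounds of Boucheron, Lugosi, and Massart (2009) then reduce the factor to $O((d+1)\log(1/\varepsilon))$. This is the best earlier bound we know for either hierarchy. For submodular functions under the uniform distribution, Feldman and Vondrák (2016) obtain factor $1+\gamma$ from $2^{\tilde O(1/(\varepsilon\gamma)^2)}\log n$ samples.

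Several ingredients come from earlier work. Periodic steps are used to control width by Chen, Teng, and Zhang (2019). Our gate is a graded version of the random DNFs of Talagrand (1996), which O'Donnell and Wimmer (2007) used to approximate majority. Hiding a random hypergraph under a sparse product distribution is the idea of Zhang's sample lower bound. Our concentration proof is in the spirit of Marton's (1996) transportation method. It also uses greedy selection of whole neighborhoods (Feige and Izsak 2013) and Shearer's inequality for relative entropy (Gavinsky et al. 2015).

## The Combinatorial Step: A Poorly Concentrated Function of Small Width

For an integer $J\ge3$, put
$$D=128J^3,\qquad s=JD,\qquad N=2s,\qquad r=8J^2.$$
The size of a uniformly random $S\subseteq[N]$ has mean $s$ and standard deviation $r$.

**Lemma 1** (The Gate). *There is a unit function $G:2^{[N]}\to\{0,\dots,J\}$ such that:*

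- *(a) every $S$ has a subset $C$ with $|C|\le D$ and $G(C)=G(S)$;*
- *(b) $G(S)=J$ whenever $|S|\ge s$;*
- *(c) for uniform $S$, $\Pr[|S|\le s-r\text{ and }G(S)>0]\le12N(3/e^2)^J$.*

*Proof sketch.* The gate measures how far the largest intersection of $S$ with a random family exceeds $D-J$. We take enough random sets that every $S$ of size $s$ has an intersection of size $D$. Lowering the threshold by $J$ makes such intersections more likely by a factor $O(3^J)$. Shrinking $S$ by $r$ makes them less likely by a factor $e^{2J}$. The full proof appears under Omitted Proofs. □

**Lemma 2** (Spread of Order $w^{2/3}$). *There is an absolute constant $c_0>0$ such that, for every integer $w\ge0$, some unit function $\varphi$ with reach $w$ satisfies, under the uniform distribution,*
$$\Pr[\varphi=0]\ge\tfrac18,\qquad\Pr\big[\varphi\ge c_0(w+1)^{2/3}\big]\ge\tfrac18.$$

*Proof.* With $G$ from Lemma 1, define
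$$\varphi(S)=\min\{G(S),\lfloor|S|/D\rfloor\}+(|S|-s)_+ .$$
For $|S|\le s$ this is a minimum of two unit functions. For $|S|\ge s$ it equals $J+|S|-s$, by (b). Hence $\varphi$ is a unit function.

We claim that $\varphi$ has reach $2D$. Let $v$ be pivotal at $U$, and let $S\subseteq U$. By (a), choose $C\subseteq U+v$ with $|C|\le D$ and $G(C)=G(U+v)$. Put
$$A_0=S\cup(C-v),\qquad m=\min\{G(U+v),\lfloor(|U|+1)/D\rfloor\}.$$
Every $A\supseteq A_0$ has $G(A+v)\ge m$. There are three cases.

1. *$|A_0|\ge s$.* Then $v$ is pivotal at $A_0$.
2. *$|A_0|+1\le mD$.* Since $mD\le|U|+1$, we can add fewer than $D$ elements of $U$ to $A_0$ and obtain $A$ with $|A|+1=iD$ for some $1\le i\le m$. Then $\varphi(A+v)=i$ and $\varphi(A)\le i-1$, so $v$ is pivotal at $A$.
3. *$mD<|A_0|+1\le s$.* Then $m<J$, which by (b) forces $|U|+1<s$. Hence $\varphi(U+v)=m$ and $\varphi(U)=m-1$. Now $\varphi(A_0+v)\ge m>\varphi(U)\ge\varphi(A_0)$, so $v$ is pivotal at $A_0$.

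In each case at most $2D=256J^3$ elements were added to $S$, which proves the claim.

As $J\to\infty$, the central limit theorem shows that the probabilities of $|S|\le s-r$ and $|S|\ge s+r$ both tend to a number greater than $0.15$. On the second event, $\varphi\ge8J^2$. On the first, $\varphi=0$ outside an event whose probability tends to zero by (c). So for all $J$ at least some constant $J_0$, both $\varphi=0$ and $\varphi\ge8J^2$ have probability at least $1/8$.

If $w\ge256J_0^3$, take $J=\lfloor(w/256)^{1/3}\rfloor$. For the finitely many smaller $w$, take $\varphi(S)=|S|$ on a single element, and choose $c_0$ small enough. □

To amplify the spread, we will add independent copies. For $0<\varepsilon\le1/16$, let $k=\lfloor\log_8(1/(2\varepsilon))\rfloor$. Then
$$8^{-k}\ge2\varepsilon\qquad\text{and}\qquad k\ge\tfrac16\ln(1/\varepsilon).\tag{1}$$

## The Statistical Step: Hiding a Function from the Learner

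Poor concentration alone rules out only constant hypotheses. The next lemma handles all learners.

**Lemma 3** (Hidden Hypergraphs). *Fix an integer $h\ge1$ and positive constants $\Lambda,\sigma,\beta,a,b$. For each large $n$, let $\mu$ be a product distribution with marginals at most $\Lambda/n$, and let $H$ be a random $h$-uniform hypergraph on $[n]$ with independent edges. Suppose that:*

- *$f_H(S)$ is determined by $S$ and the edges of $H$ inside $S$;*
- *there is a family $\mathcal S$ with $\mu(\mathcal S)\ge\sigma$ such that every $S\in\mathcal S$ has $\Pr_H[f_H(S)\le a]\ge\beta$ and $\Pr_H[f_H(S)\ge b]\ge\beta$.*

*If $\alpha<b/a$ and $\varepsilon<\sigma\beta$, then the functions $f_H$ defeat every learner with $o(n^h)$ samples at $(\alpha,\varepsilon)$.*

*Proof.* Two independent draws from $\mu$ share at least $h$ elements with probability at most
$$\binom nh(\Lambda/n)^{2h}\le\eta:=\Lambda^{2h}/n^h.$$
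Call $S$ *fresh* if it meets every sample set in fewer than $h$ elements. The sets that are not fresh have expected mass at most $\ell\eta=o(1)$. So with probability $1-o(1)$, the fresh members of $\mathcal S$ have mass at least $\sigma-o(1)$.

Condition on such sample sets, on the edges inside them, and on the learner's coins. This fixes the output $g$ and reveals nothing about the edges inside a fresh set. If $g(S)>a$, the prediction fails when $f_H(S)\le a$. If $g(S)\le a$, it fails when $f_H(S)\ge b$. Hence it fails on each fresh $S\in\mathcal S$ with probability at least $\beta$.

Let $F$ be the mass of the fresh members of $\mathcal S$ on which $g$ fails. Then $\mathbb E F\ge\sigma\beta-o(1)$. Failures on two fresh sets are independent unless the sets share $h$ elements, so $\operatorname{Var}F\le\eta$. By Chebyshev's inequality, $F>\varepsilon$ with probability $1-o(1)$. Averaging over $H$ gives a fixed target with the same property. □

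## Combining the Steps: Lower Bounds for Bounded Width

### Fewer than $n^{d+1}$ Samples

**Theorem 2** (Few Samples Force a Large Factor). *There is an absolute constant $c>0$ with the following property. For all integers $1\le h\le d+1$ and all $0<\varepsilon\le1/16$, the class $\mathcal F_d^+$ defeats every learner with $o(n^h)$ samples at $(\alpha,\varepsilon)$, where*
$$\alpha=c\Big(\frac{d+1}{h}\Big)^{2/3}\ln\frac1\varepsilon .$$

*Proof.* Let $w=\lfloor(d+1)/h\rfloor-1$, so that $w+1\ge(d+1)/(2h)$. Let $\Phi$ be the sum of $k$ copies of the function of Lemma 2 on disjoint ground sets, and call the combined ground set $[m]$. Then $\Phi$ is a unit function with reach $w$. Put $B=kc_0(w+1)^{2/3}$. By (1), the events $\Phi=0$ and $\Phi\ge B$ each have probability at least $2\varepsilon$ under the uniform distribution.

Choose disjoint sets $V_1,\dots,V_m\subseteq[n]$ of size $\lfloor n/m\rfloor$. Let $\lambda\ge h$ be a large integer independent of $n$. The distribution $\mu$ includes each element of $\bigcup_iV_i$ with probability $\lambda/\lfloor n/m\rfloor$, and no other element. The hypergraph $H$ includes each $h$-subset of each $V_i$ with probability $\theta$, where $(1-\theta)^{\binom\lambda h}=1/2$. Define
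$$x(S)=\{i:S\cap V_i\text{ contains an edge of }H\},\qquad f_H(S)=1+\Phi(x(S)).$$

*The target belongs to $\mathcal F_d^+$.* Adding an element to $S$ adds at most one index to $x(S)$, so $\Phi\circ x$ is a unit function. Suppose $v\in V_i$ is pivotal at $U\supseteq S$. Then $i$ is pivotal for $\Phi$ at $x(U)$, and some edge $e\subseteq U+v$ contains $v$. By the reach of $\Phi$, the index $i$ is pivotal at some $I$ with $x(S)\subseteq I\subseteq x(U)$ and $|I\setminus x(S)|\le w$.

Form $A$ by adding to $S$ the set $e-v$ and, for each $j\in I\setminus x(S)$, one edge inside $U\cap V_j$. Then $x(A)=I$ and $x(A+v)=I+i$, so $v$ is pivotal at $A$. We added at most $wh+h-1\le d$ elements, and Proposition 1 applies.

*The target is hidden.* Put $s_i=|S\cap V_i|$, and let $\mathcal S$ consist of the sets with $|s_i-\lambda|\le\lambda^{2/3}$ for all $i$. Chebyshev's inequality gives $\mu(\mathcal S)\ge1-m\lambda^{-1/3}$. For fixed $S$, the events $i\notin x(S)$ are independent, with probabilities $2^{-\binom{s_i}h/\binom\lambda h}$. These tend to $1/2$ as $\lambda\to\infty$, uniformly on $\mathcal S$.

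We can therefore fix $\lambda$ so that $\mu(\mathcal S)\ge0.9$ and, for each $S\in\mathcal S$, the law of $x(S)$ is within total variation distance $0.2\varepsilon$ of uniform. Lemma 3 now applies with $\sigma=0.9$, $\beta=1.8\varepsilon$, $a=1$ and $b=1+B$. By (1), $\alpha\le B$ for a suitable absolute $c$. □

### Any Polynomial Number of Samples

The hypergraph in Theorem 2 has edges of size at most $d+1$. The next lemma lets us use edges of any size without increasing the width. For $d\ge2$, let
$$\psi(t)=\big|\{0\le i<t:\ i\bmod(d-1)\in\{0,1,2\}\}\big|\le\frac{3t}{d-1}+3.$$

**Lemma 4** (Embedding Lipschitz Functions). *Let $d\ge2$, and let $y$ be monotone and 1-Lipschitz with $y(\emptyset)=0$. Then*
$$\varphi(S)=\big\lfloor\tfrac12\psi(|S|)+\tfrac14y(S)\big\rfloor$$
*is a unit function with reach $d$.*

*Proof.* The expression inside the floor has marginals in $[0,3/4]$, so $\varphi$ is a unit function. Let $\rho(S)$ be the fractional part of that expression.

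Let $v$ be pivotal at $U\supseteq S$. If $|U\setminus S|\le d$, take $A=U$. Otherwise add $d$ elements of $U\setminus S$ to $S$, one at a time. The resulting chain of $d+1$ sets contains three consecutive sets $A_0,A_1,A_2$ with $|A_0|$ divisible by $d-1$. Adding any new element to one of these three sets increases $\psi$ by one. So $v$ is pivotal at $A_j$ whenever $\rho(A_j)\ge1/2$.

Each of the steps $A_0\to A_1$ and $A_1\to A_2$ raises the expression by an amount in $[1/2,3/4]$. If $\rho(A_0)$ and $\rho(A_1)$ are both below $1/2$, then the first step reached or passed an integer, so $\rho(A_1)<1/4$. In that case $\rho(A_2)\in[1/2,1)$. Hence $v$ is pivotal at one of the three sets. □

**Theorem 3** (A Linear Factor Is Unavoidable). *For all integers $d\ge2$ and $h\ge1$ and every $\alpha<(d+5)/6$, there is $\varepsilon_0>0$ such that $\mathcal F_d^+$ defeats every learner with $o(n^h)$ samples at $(\alpha,\varepsilon)$, for all $\varepsilon<\varepsilon_0$.*

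*Proof.* Let $H$ contain each $h$-subset of $[n]$ with probability $1/2$. Let $y(S)$ be the largest size of a subset of $S$ all of whose $h$-subsets are edges. This function is monotone and 1-Lipschitz. With $\varphi$ from Lemma 4, Proposition 1 gives $f_H=1+\varphi\in\mathcal F_d^+$.

Let $\mu$ have all marginals $1/n$, and let $\mathcal S$ consist of the sets of size $K$, where $K>4h$ is a constant. For large $n$ we have $\mu(\mathcal S)\ge\sigma:=1/(3\cdot K!)$. A set $S\in\mathcal S$ contains no edge with probability $\beta=2^{-\binom Kh}$, and it contains all possible edges with the same probability. In the first case $y(S)=h-1$, and in the second $y(S)=K$. So the hypotheses of Lemma 3 hold with
$$a=\psi(K)/2+h,\qquad b=\psi(K)/2+K/4.$$
The bound on $\psi$ gives $\liminf_{K\to\infty}b/a\ge1+(d-1)/6$. Choose $K$ with $b/a>\alpha$, and put $\varepsilon_0=\sigma\beta$. □

Zhang's class $\mathcal F_d$ of nonnegative functions contains $\mathcal F_d^+$, so Theorems 2 and 3 hold for it as well.

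## The Smaller Class: Learning Functions of Bounded Degree

### Concentration with Bounded Degree

From here on, $\Delta=d+1$, and $\mathrm{KL}$ denotes relative entropy in natural units.

**Lemma 5.** *Let $f$ be nonnegative, monotone and 1-Lipschitz, with supermodular degree at most $d$. Let $\mu$ be a product distribution, and let $\nu_0,\nu_1$ be distributions with $\kappa=\mathrm{KL}(\nu_0\|\mu)+\mathrm{KL}(\nu_1\|\mu)<\infty$. Then*
$$(\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f)^2\le40\Delta\,\kappa\,(\kappa+\mathbb E_{\nu_0}f).$$

*Proof sketch.* We turn a draw from $\nu_1$ into an independent draw from $\nu_0$, one coordinate at a time. The order is chosen greedily, one neighborhood after another, by looking only at the draw from $\nu_0$. Cauchy–Schwarz bounds the square of the expected change by $O(\kappa)$ times an expected sum of marginals. The greedy order makes that sum $O(\Delta(\kappa+\mathbb E_{\nu_0}f))$, with no dependence on $\mathbb E_{\nu_1}f$. The full proof appears under Omitted Proofs. □

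**Corollary 1.** *Let $f$ and $\mu$ be as in Lemma 5, and let $t,x\ge0$. If $\Pr[f\le t]\cdot\Pr[f\ge t+x]\ge e^{-L}$, then*
$$x\le\sqrt{40\Delta L(L+t)}.$$

*Proof.* Let $\nu_0$ and $\nu_1$ be $\mu$ conditioned on the two events. Then $\kappa\le L$, $\mathbb E_{\nu_0}f\le t$ and $\mathbb E_{\nu_1}f\ge t+x$. □

For $t=0$ and constant $L$, this allows a spread of only $O(\sqrt\Delta)$. By Lemma 2, the corollary fails for bounded width, whatever constant replaces 40.

### PMAC-Learning by a Low Quantile

> **Algorithm 1:** A learner for positive functions of bounded degree.
>
> **Input:** $\ell=\lceil(24/\varepsilon)\ln(2/\delta)\rceil$ samples from a product distribution.
>
> Let $z$ be the $\lceil\varepsilon\ell/4\rceil$-th smallest label.
>
> **Output:** the constant function $z$.

**Theorem 4** (Learnability with Bounded Degree). *For $\varepsilon,\delta\in(0,1)$, Algorithm 1 PMAC-learns $\mathcal G_d^+$ under product distributions within factor $1+18\sqrt{d+1}\,\ln(4/\varepsilon)$.*

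*Proof.* Let $t_-$ and $t_+$ be the least values with $\Pr[f\le t_-]\ge\varepsilon/8$ and $\Pr[f\le t_+]\ge\varepsilon/2$. If $z<t_-$, then at least $\varepsilon\ell/4$ labels are below $t_-$. If $z>t_+$, then fewer than $\varepsilon\ell/4$ labels are at most $t_+$. By Chernoff bounds, these events have total probability at most $e^{-\varepsilon\ell/24}+e^{-\varepsilon\ell/16}\le\delta$. Otherwise,
$$\Pr[f\le z]\ge\varepsilon/8\qquad\text{and}\qquad\Pr[f<z]<\varepsilon/2.$$

Let $T$ be the largest value with $\Pr[f\ge T]\ge\varepsilon/2$. Then $z\le f\le T$ with probability at least $1-\varepsilon$. Apply Corollary 1 with $L=2\ln(4/\varepsilon)$. Since $z,L\ge1$, we get
$$T\le z+\sqrt{40\Delta L(L+z)}\le z\,(1+9\sqrt\Delta\,L).\qquad\square$$

**Theorem 5** (A Matching Lower Bound). *For $d\ge0$ and $0<\varepsilon\le1/16$, the class $\mathcal G_d^+$ defeats every learner with at most $\frac12\log_2n$ samples at $(\alpha,\varepsilon)$, where $\alpha=\frac1{48}\sqrt{d+1}\,\ln(1/\varepsilon)$.*

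*Proof sketch.* Add $k$ copies of $(|S|-\Delta/2)_+$, each on $\Delta$ elements, and place their inputs at random positions of $[n]$. So few samples cannot locate these positions. The full proof appears under Omitted Proofs. □

Algorithm 1 uses a number of samples independent of $n$. So Theorems 4 and 5, together with Theorem 2 for $h=1$, give the separation.

**Corollary 2** (Width versus Degree). *Let $\varepsilon\le1/16$. Under product distributions, and among learners whose sample size is independent of $n$, the optimal factor is $\Theta((d+1)^{1/2}\log(1/\varepsilon))$ for $\mathcal G_d^+$ and $\Omega((d+1)^{2/3}\log(1/\varepsilon))$ for $\mathcal F_d^+$.*

We do not determine the exact exponent of $d$ for bounded width in this setting. It lies between our $2/3$ and the exponent 1 given by self-bounding concentration. Also, Theorem 2 stops short of the roughly $n^{d+1}\log n$ samples that Zhang uses to learn zeros. At that sample size only Theorem 3 applies, and its $\varepsilon_0$ is very small.

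## Omitted Proofs

***Proof of Lemma 1.*** Put $q=1/(2J)$, so that $sq=D/2$. Define
$$b(x,j)=\binom xjq^j(1-q)^{x-j},\qquad\beta=b(s,D),\qquad M=\lceil N/\beta\rceil\le2N/\beta.$$
Draw independent sets $Q_1,\dots,Q_M\subseteq[N]$, each containing each element independently with probability $q$. With $j_0=D-J\ge3D/4$, let
$$G(S)=\min\Big\{J,\ \max_i\,(|S\cap Q_i|-j_0)_+\Big\}.$$
This is a unit function. For (a), take $C=\emptyset$ if $G(S)=0$. Otherwise take $j_0+G(S)$ elements of a largest intersection $S\cap Q_i$.

A fixed set of size $s$ has $G(S)<J$ with probability at most $(1-\beta)^M\le e^{-N}$. By a union bound and monotonicity, (b) fails with probability at most $(2/e)^N<1/2$.

For (c) we use three ratio estimates. For $j_0\le j\le x\le s$, we have $xq\le2j/3$, so
$$\frac{b(x,j+1)}{b(x,j)}=\frac{(x-j)q}{(j+1)(1-q)}\le\frac{2/3-q}{1-q}\le\frac23.$$
For $j_0<x\le s$, we have $j_0/x\ge3q/2$, so
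$$\frac{b(x-1,j_0)}{b(x,j_0)}=\frac{1-j_0/x}{1-q}\le e^{-q/2}.$$
For $j<D$,
$$\frac{b(s,j+1)}{b(s,j)}\ge\frac{(s-D)q}{D}=\frac{J-1}{2J}\ge\frac13.$$
Since $s-r\ge j_0$ and $qr/2=2J$, applying these in turn gives
$$\Pr[\mathrm{Bin}(s-r,q)\ge j_0]\le3\,b(s-r,j_0)\le3e^{-2J}b(s,j_0)\le3(3/e^2)^J\beta.$$
A union bound over $i$ shows that a fixed set of size at most $s-r$ has $G(S)>0$ with probability at most $6N(3/e^2)^J$. By Markov's inequality, (c) fails with probability at most $1/2$. Some choice of the $Q_i$ therefore satisfies both (b) and (c). □

***Proof of Lemma 5.*** Let $p_u$ be the marginals of $\mu$, and put $\kappa_i=\mathrm{KL}(\nu_i\|\mu)$. Write $\mathrm{kl}(q\|p)$ for the relative entropy of two Bernoulli laws. We use the standard inequality $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$ and three further facts.

First, deleting an element outside $\Gamma(u)$ cannot decrease the marginal of $u$. Hence for $C\subseteq W$ and $u\notin W$,
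$$f(u|W)\le f\big(u\,\big|\,C\cup(W\cap\Gamma(u))\big).\tag{2}$$

Second, for distributions $P,Q$ and a function $\gamma$ with values in $[0,1]$,
$$\mathbb E_Q\gamma\le2\,\mathbb E_P\gamma+\mathrm{KL}(Q\|P),\qquad\mathbb E_P\gamma\le2\,\mathbb E_Q\gamma+2\,\mathrm{KL}(Q\|P).\tag{3}$$
Both follow from $\mathbb E_Q\xi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^\xi$ with $\xi=\pm\gamma$, since $e^\gamma\le1+2\gamma$ and $e^{-\gamma}\le1-\gamma/2$.

Third, let $\kappa_1(u)$ be the relative entropy between the marginals of $\nu_1$ and $\mu$ on $\Gamma(u)+u$. Shearer's inequality gives
$$\sum_u\kappa_1(u)\le\Delta\kappa_1.\tag{4}$$
To see this, expand both sides by the chain rule in a fixed order. By convexity, the term of a coordinate in $\kappa_1(u)$ is at most its term in $\kappa_1$. By the symmetry of $\Gamma$, each coordinate lies in at most $\Delta$ of the sets $\Gamma(u)+u$.

*The order.* Draw $X\sim\nu_0$ and $Y\sim\nu_1$ independently. We reveal $X$ in rounds. At the start of a round, let $R$ be the set of revealed coordinates and let $C=X\cap R$. For $u\notin R$, define
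$$\gamma_u(Z)=\mathbf 1[u\in Z]\;f\big(u\,\big|\,C\cup((Z\cap\Gamma(u))\setminus R)\big).$$
This function takes values in $[0,1]$ and depends only on the coordinates in $(\Gamma(u)+u)\setminus R$. Choose $v\notin R$ to maximize $\mathbb E_\mu\gamma_v$, breaking ties by index. Then reveal the coordinates of $B=(\Gamma(v)+v)\setminus R$ in increasing order.

This produces an ordering $u_1,\dots,u_n$ of $[n]$. Both $u_j$ and the set $\{u_{j+1},\dots,u_n\}$ are determined by the first $j-1$ revealed bits of $X$.

*The hybrids.* Let $Z_j$ agree with $X$ on $u_1,\dots,u_j$ and with $Y$ elsewhere, so that $Z_0=Y$ and $Z_n=X$. With $\delta_j=f(u_j|Z_j-u_j)\in[0,1]$, we have
$$f(Z_{j-1})-f(Z_j)=(\mathbf 1[u_j\in Y]-\mathbf 1[u_j\in X])\,\delta_j.$$
Condition on the first $j-1$ revealed bits of $X$ and on $Y\cap\{u_{j+1},\dots,u_n\}$. This fixes $\delta_j$. Let $q_j$ and $r_j$ be the conditional probabilities of $u_j\in X$ and $u_j\in Y$.

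By independence, $q_j$ is a conditional probability under $\nu_0$ given the earlier coordinates. The chain rule therefore gives $\mathbb E\sum_j\mathrm{kl}(q_j\|p_{u_j})=\kappa_0$. For fixed $X$ the ordering is fixed, and $r_j$ is a conditional probability under $\nu_1$ given the later coordinates. The chain rule in reverse order gives $\mathbb E\sum_j\mathrm{kl}(r_j\|p_{u_j})=\kappa_1$. It follows that
$$\mathbb E\sum_j(\sqrt{r_j}-\sqrt{q_j})^2\le2\kappa.$$
Using Cauchy–Schwarz, $(\sqrt{r_j}+\sqrt{q_j})^2\le2(q_j+r_j)$ and $\delta_j^2\le\delta_j$, we obtain
$$(\mathbb Ef(Y)-\mathbb Ef(X))^2=\Big(\mathbb E\sum_j(r_j-q_j)\delta_j\Big)^2\le4\kappa\,\Sigma,\tag{5}$$
where
$$\Sigma=\mathbb E\sum_j(q_j+r_j)\delta_j=\mathbb E\sum_j(\mathbf 1[u_j\in X]+\mathbf 1[u_j\in Y])\,\delta_j.$$

*The contribution of one round.* Now condition only on what has been revealed of $X$ at the start of a round. Let $\kappa_B$ be the relative entropy of the conditional law of $X\cap B$ from the marginal of $\mu$ on $B$. Let $g_B$ be the conditional expectation of $f(X\cap B|C)$.

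Monotonicity gives $\gamma_v(X)\le f(X\cap B|C)$. By the choice of $v$ and the second inequality in (3), every $u\notin R$ satisfies
$$\mathbb E_\mu\gamma_u\le\mathbb E_\mu\gamma_v\le2g_B+2\kappa_B.$$

Let $u=u_j\in B$, and note that the conditioning fixes $j$. By (2),
$$(\mathbf 1[u\in X]+\mathbf 1[u\in Y])\,\delta_j\le\gamma_u(Z_j)+\gamma_u(Z_{j-1}).$$
On the coordinates read by $\gamma_u$, each of these two hybrids consists of two independent pieces: $X$ on a fixed subset of $B$, and $Y$ on a fixed subset of $\Gamma(u)+u$. Its relative entropy from $\mu$ on those coordinates is therefore at most $\kappa_B+\kappa_1(u)$. By the first inequality in (3), each of $\gamma_u(Z_j)$ and $\gamma_u(Z_{j-1})$ has conditional expectation at most
$$4g_B+5\kappa_B+\kappa_1(u).$$

*Summing over rounds.* Each round has $|B|\le\Delta$. The sum of the $g_B$ has expectation $\mathbb Ef(X)-f(\emptyset)\le\mathbb Ef(X)$, and the sum of the $\kappa_B$ has expectation $\kappa_0$. Together with (4), this gives
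$$\Sigma\le2\Delta\,(4\,\mathbb Ef(X)+5\kappa_0+\kappa_1)\le10\Delta\,(\mathbb Ef(X)+\kappa).$$
Substituting into (5) proves the lemma. □

***Proof of Theorem 5.*** On $\Delta$ elements, let $\varphi(S)=(|S|-\Delta/2)_+$. Under the uniform distribution, $\Pr[\varphi=0]\ge1/2$. The variable $\xi=2|S|-\Delta$ is symmetric, with $\mathbb E\xi^2=\Delta$ and $\mathbb E\xi^4\le3\Delta^2$. The Paley–Zygmund inequality gives
$$\Pr[\varphi\ge\sqrt\Delta/8]=\tfrac12\Pr[\xi^2\ge\Delta/16]\ge\tfrac16(15/16)^2>\tfrac18.$$
Let $\Phi$ be the sum of $k$ copies of $\varphi$ on disjoint ground sets, with $m=k\Delta$ inputs in all. By (1), the events $E_0=\{\Phi=0\}$ and $E_1=\{\Phi\ge\alpha\}$ each have probability at least $2\varepsilon$.

Let $\mu$ be uniform on $2^{[n]}$, and fix disjoint sets $V_1,\dots,V_m$ of size $\lfloor n/m\rfloor$. Choose $a_i\in V_i$ independently and uniformly, and put
$$x_a(S)=\{i:a_i\in S\},\qquad f_a(S)=1+\Phi(x_a(S)).$$
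The marginal of an element depends only on the other inputs of its own copy, so $f_a\in\mathcal G_d^+$.

Let $K_i$ consist of the elements of $V_i$ that lie in exactly the same sample sets as $a_i$. The samples split $V_i$ into at most $2^\ell\le\sqrt n$ classes, so
$$\mathbb E\,[1/|K_i|]\le\sqrt n/|V_i|=o(1).$$
Condition on the sample sets, the classes $K_i$, and the learner's coins. This fixes the labels and hence the output $g$. The $a_i$ remain independent and uniform in the $K_i$. Put $A=\{S:g(S)>1\}$.

Fix $E\in\{E_0,E_1\}$. Let $\chi_a(S)=\mathbf 1[x_a(S)\in E]-\Pr[E]$, and let $\tau_a$ be the sign of $\mathbb E_S[\mathbf 1_A\chi_a]$. If $a$ and $a'$ differ in every position, then $\chi_a$ and $\chi_{a'}$ depend on disjoint coordinates and are orthogonal in $L^2(\mu)$. Since $|\chi_a|\le1$,
$$\mathbb E_a\big|\mathbb E_S[\mathbf 1_A\chi_a]\big|=\mathbb E_S\big[\mathbf 1_A\,\mathbb E_a[\tau_a\chi_a]\big]\le\big\|\mathbb E_a[\tau_a\chi_a]\big\|_2\le\Big(\sum_i\frac1{|K_i|}\Big)^{1/2}.$$
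The right side has expectation $o(1)$. So with probability $1-o(1)$,
$$\Pr_S[S\in A,\ x_a(S)\in E_0]+\Pr_S[S\notin A,\ x_a(S)\in E_1]\ge2\varepsilon-o(1)>\varepsilon.$$
On the first event, $g(S)>1=f_a(S)$. On the second, $\alpha g(S)\le\alpha<f_a(S)$. Thus $g$ is not $(\alpha,\varepsilon)$-accurate, and averaging over $a$ gives a fixed target with the same property. □
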